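# Compatible Bregman Kernels and Strict Complementarity in Nonlinear Proximal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear proximal decomposition method of Kyono and Fukushima uses two Bregman functions, one for each block of variables. We determine which pairs make its limit strictly complementary. We consider exact iterations on polyhedral zones, with each Bregman function built from a scalar kernel and a quadratic term. The problems are smooth and convex, have quadratic growth, and admit a strictly complementary solution; all solvable linear programs are included. The limit is strictly complementary for all such problems and all starting points if and only if the two kernels satisfy an explicit integral condition. The condition holds whenever the kernels coincide. For power kernels with exponents $0<\gamma\le\beta\le1$, where exponent 1 denotes the entropy, it reads $\beta<2\gamma$. If $\beta\ge2\gamma$ and $\gamma>1/3$, the exceptional starting points form a null set for every solvable linear program and every prescribed sequence of step sizes. If $\beta\ge2\gamma$ and $\gamma\le1/3$, they can contain an open set.

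**Key Words.** Proximal decomposition, Bregman function, strict complementarity, Lagrange multipliers, linear programming.

## 1 Introduction

A primal-dual solution of a convex program is called *strictly complementary* if every active inequality has a positive multiplier. Every solvable linear program has such a solution [7], and a large class of interior point methods approach only solutions of this kind [8]. For first-order primal-dual methods, strict complementarity of the limit is a common hypothesis in local convergence theory [13]. It can usually be checked only afterwards, and recent work has sought to do without it [5, 14].

Consider the separable problem

$$\text{(P)}\qquad \min_{x\in\Re^n,\,z\in\Re^m}\ f(x)+g(z)\quad\text{s.t.}\quad z=Ax .$$

The *nonlinear predictor corrector proximal multiplier method* (NPCPMM) of Kyono and Fukushima [11] extends the method of Chen and Teboulle [3]. Its exact form is

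$$\begin{aligned}
p^{k+1}&=y^k+c_k(Ax^k-z^k),\\
x^{k+1}&=\arg\min_x\{f(x)+\langle p^{k+1},Ax\rangle+c_k^{-1}D_\varphi(x,x^k)\},\\
z^{k+1}&=\arg\min_z\{g(z)-\langle p^{k+1},z\rangle+c_k^{-1}D_\psi(z,z^k)\},\\
y^{k+1}&=y^k+c_k(Ax^{k+1}-z^{k+1}),
\end{aligned}\tag{1}$$

where $D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. The Bregman functions $\varphi$ and $\psi$ serve as interior penalties and may be chosen independently. No penalty acts on $y$. We ask for which pairs $(\varphi,\psi)$ the limit is nevertheless strictly complementary.

The closest earlier results concern other methods. For the Bregman proximal point method with the linear equations imposed in every subproblem, Iusem and Monteiro [10] showed that averaged multipliers converge to a centroid of the dual solution set. Cruz Neto et al. [4] treated the unaveraged multipliers of linear programs for a family of kernels. These analyses rest on central paths, which (1) does not follow. Ding and Yang [6] proved that a log-determinant primal-dual method for semidefinite programming has a maximally complementary limit when its shift parameter is small enough. Azizian et al. [1] derived rates for entropic and power kernels near an isolated solution, with faster rates along constraints assumed to be strictly complementary. We know of no earlier study of how the kernels of two blocks interact in selecting the limit of (1).

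In this paper, we answer the question when $\varphi$ and $\psi$ are generated by scalar kernels on polyhedra. We assume that the objective is smooth on these polyhedra and has quadratic growth, and that a strictly complementary solution exists. Theorem 1 gives a necessary and sufficient condition on the pair of kernels. Every kernel is compatible with itself, but two different kernels may be incompatible.

For the kernels $-\tau^\beta$ and $-\tau^\gamma$ with $0<\gamma\le\beta\le1$, where exponent 1 stands for $\tau\log\tau$, Theorem 2 gives the following classification.

| Exponents | Limit on solvable linear programs, with prescribed step sizes |
|---|---|
| $\beta<2\gamma$ | strictly complementary from every starting point |
| $\beta\ge2\gamma$, $\gamma>1/3$ | strictly complementary from almost every starting point; exceptions occur |
| $\beta\ge2\gamma$, $\gamma\le1/3$ | for some programs, not strictly complementary from an open set of starting points |

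The proofs treat the running sum of the multipliers as the position of a particle whose acceleration is $Ax-z$. Such mechanical interpretations are known for learning dynamics in zero-sum games [2]. Our main estimate shows that, up to a bounded term, only constraints with positive limiting multipliers can drive this particle away from uniform motion.

Section 2 introduces the condition on the kernels, and Section 3 specifies the algorithm. Section 4 contains the theorems and their proofs. Section 5 lists some remaining questions.

## 2 Preliminaries

We write $\alpha_k\lesssim\alpha_k'$ if $\alpha_k\le C\alpha_k'$ with $C$ independent of the running index, and $\asymp$ if this holds in both directions. The positive constants $C$ and $\kappa$ may change from one formula to the next.

**Definition 1 (Kernel)** *A kernel is a continuous function $\theta:[0,\infty)\to\Re$ that is $C^2$ on $(0,\infty)$ and satisfies $\theta''>0$, $\theta'(0+)=-\infty$ and $\theta'(1)=0$. Its profile $\xi_\theta:[0,\infty)\to(0,1]$ is defined by $\theta'(\xi_\theta(s))=-s$.*

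The condition $\theta'(1)=0$ is a normalization that does not affect $D_\theta$. Since $0\le-\tau\theta'(\tau)\le\theta(0)-\theta(\tau)$ for $\tau\le1$, we have $D_\theta(0,\tau)\to0$ as $\tau\to0$. For $\tau_0>0$, on the other hand, $D_\theta(\tau_0,\tau)\to\infty$.

For a positive nonincreasing function $\xi$ on $[0,\infty)$, put

$$\mathcal J[\xi](t)=\int_0^\infty\min\{s,t\}\,\xi(s)\,ds,\qquad U_\theta=\mathcal J[\xi_\theta].$$

The profile is integrable, with integral $\theta(0)-\theta(1)$, and $U_\theta'(t)=\int_t^\infty\xi_\theta$. Hence $U_\theta$ is increasing and concave, $U_\theta(0)=0$, and $U_\theta(t)=o(t)$ as $t\to\infty$. Fubini's theorem gives

$$\lim_{t\to\infty}U_\theta(t)=\frac12\int_0^1\theta'(\tau)^2\,d\tau.\tag{2}$$

**Definition 2 (Compatibility)** *A kernel $\chi$ dominates a kernel $\theta$ if there is $K>0$ such that*

$$\int_0^\infty\min\{s,t\}\,\xi_\theta\big(KU_\chi(s)\big)\,ds\le KU_\chi(t)\qquad\text{for all }t>0.\tag{3}$$

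*Two kernels are compatible if neither dominates the other.*

For domination it suffices that, for some $K$, the left side of (3) be $O(U_\chi(t))$ as $t\to\infty$. Indeed, it is then at most $Ct$, while $U_\chi(t)\ge\kappa t$ on bounded intervals, so we may enlarge $K$.

**Lemma 1** *Let $\xi$ be positive, continuous and nonincreasing on $[0,\infty)$.*

*(a) For $\delta>0$ and integers $k\ge1$,*

$$\delta^{-2}\mathcal J[\xi(\cdot+\delta)](\delta k)\le\sum_{j\ge1}\min\{j,k\}\,\xi(\delta j)\le2\delta^{-2}\mathcal J[\xi](\delta k).$$

*(b) For each $s_0\ge0$ there is $\kappa>0$ with $\mathcal J[\xi(\cdot+s_0)]\ge\kappa\,\mathcal J[\xi]$.*

**Proof** For (a), compare the $j$th term with the integral over $[j-1,j]$. In (b), both sides are infinite for $t>0$ unless $\xi$ is integrable. If it is, put $U=\mathcal J[\xi]$. The left side equals $U(t+s_0)-U(s_0)$. Its ratio to $U(t)$ is continuous and positive on $(0,\infty)$ and has positive limits at both ends. ∎

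**Lemma 2** *Let $\theta$ and $\chi$ be kernels, and let $U=U_\theta+U_\chi$.*

*(a) If (3) holds and $\Lambda\ge K$, then $\mathcal J[\xi_\theta(\Lambda U_\chi)]\le(K^2/\Lambda)U_\chi$.*

*(b) The kernel $\chi$ dominates $\theta$ if and only if $\mathcal J[\xi_\theta(KU)]=O(U)$ at infinity for some $K$. In that case $U_\theta=o(U_\chi)$.*

**Proof** (a) Put $\lambda=\Lambda/K$. Concavity gives $\Lambda U_\chi(s)\ge KU_\chi(\lambda s)$. Therefore

$$\mathcal J[\xi_\theta(\Lambda U_\chi)](t)\le\lambda^{-2}\mathcal J[\xi_\theta(KU_\chi)](\lambda t)\le\lambda^{-2}KU_\chi(\lambda t)\le\lambda^{-1}KU_\chi(t).$$

(b) Necessity follows from $U\ge U_\chi$. Conversely, assume the stated bound. Then $U$ is unbounded, since otherwise the integral would diverge. Given $\epsilon\in(0,1)$, choose $s_\epsilon$ with $KU(s)\le\epsilon s$ for $s\ge s_\epsilon$. Then

$$\mathcal J[\xi_\theta(KU)](t)\ge\epsilon^{-2}U_\theta(\epsilon t)-s_\epsilon^2\ge\epsilon^{-1}U_\theta(t)-s_\epsilon^2 .$$

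As $\epsilon$ is arbitrary, $U_\theta=o(U)$. Thus $U_\theta=o(U_\chi)$ and $U\le CU_\chi$ on $[0,\infty)$. It follows that $\mathcal J[\xi_\theta(KCU_\chi)]=O(U_\chi)$. ∎

The *power kernel* $\theta_\beta$, $0<\beta\le1$, is determined up to a constant by $\theta_\beta''(\tau)=\tau^{\beta-2}$. Its profile is $(1+(1-\beta)s)^{-1/(1-\beta)}$ for $\beta<1$ and $e^{-s}$ for $\beta=1$.

**Lemma 3** *The kernel $\theta_\gamma$ dominates $\theta_\beta$ if and only if $\beta\ge2\gamma$.*

**Proof** Write $U=U_{\theta_\gamma}$ and $\xi=\xi_{\theta_\beta}$. If $\gamma>1/2$, then $U$ is bounded and (3) fails.

If $\gamma=1/2$, then $U(s)\asymp\log s$ at infinity. The function $\xi(KU(s))$ is not integrable when $\beta<1$. It is $O(s^{-3})$ when $\beta=1$ and $K$ is large.

If $\gamma<1/2$, then $U(s)\asymp s^{2-\alpha}$ with $\alpha=1/(1-\gamma)$. Domination is clear for $\beta=1$. For $\beta<1$ we have $\xi(KU(s))\asymp s^{-(2-\alpha)/(1-\beta)}$. Hence domination holds exactly when $(2-\alpha)/(1-\beta)\ge\alpha$, that is, when $\beta\ge2\gamma$. ∎

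We also use two classical results. *Hoffman's bound* [9] says that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system. The *Goldman–Tucker theorem* [7] says that a solvable linear program has a primal-dual solution in which every active inequality has a positive multiplier.

## 3 Algorithm

Let the zones be nonempty sets

$$S_X=\{x\mid\ell_i(x)>0,\ i\in\mathcal I_X\},\qquad S_Z=\{z\mid\ell_i(z)>0,\ i\in\mathcal I_Z\},$$

where $\mathcal I_X$ and $\mathcal I_Z$ are disjoint finite sets and the $\ell_i$ are nonconstant affine functions. We suppose that $f$ and $g$ agree on $\overline{S_X}$ and $\overline{S_Z}$ with differentiable convex functions $f_0:\Re^n\to\Re$ and $g_0:\Re^m\to\Re$, and equal $+\infty$ elsewhere.

**Algorithm (exact NPCPMM with kernels $\theta$ and $\chi$)**

**Step 0:** Given $\mu,\nu>0$, set

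$$\varphi(x)=\sum_{i\in\mathcal I_X}\theta(\ell_i(x))+\frac\mu2\|x\|^2,\qquad\psi(z)=\sum_{i\in\mathcal I_Z}\chi(\ell_i(z))+\frac\nu2\|z\|^2 .$$

Put $\bar c=\min\{\sqrt\nu/2,\ \sqrt\mu/(2\|A\|)\}$. Take $\varepsilon\in(0,\bar c/2)$ and $(x^0,z^0,y^0)\in S_X\times S_Z\times\Re^m$.

**Step 1:** For $k=0,1,\dots$, take $c_k\in(\varepsilon,\bar c-\varepsilon)$ and perform (1).

The step size rule is that of [11]. For the analysis, write

$$u=(x,z),\quad w=(u,y),\quad S=S_X\times S_Z,\quad Bu=Ax-z,\quad r^k=Bu^k,$$

and put $F(u)=f_0(x)+g_0(z)$ and $h(u)=\varphi(x)+\psi(z)$. We regard each $\ell_i$ as a function of $u$, with gradient $a_i$. Its kernel, either $\theta$ or $\chi$, is denoted by $\vartheta_i$, and its profile by $\xi_i$.

The function $h$ is strongly convex and essentially smooth, and $\nabla h$ is a $C^1$ diffeomorphism from $S$ onto $\Re^{n+m}$. The subproblems therefore have unique solutions in the zones, and (1) becomes

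$$\begin{aligned}
\nabla h(u^{k+1})&=\nabla h(u^k)-c_k\{\nabla F(u^{k+1})+B^T(y^k+c_kr^k)\},\\
y^{k+1}&=y^k+c_kr^{k+1}.
\end{aligned}\tag{4}$$

With $\|u\|_0^2=\mu\|x\|^2+\nu\|z\|^2$, the bound $c_k<\bar c$ yields

$$D_h(u,u')\ge\tfrac12\|u-u'\|_0^2\ge c_k^2\|B(u-u')\|^2.\tag{5}$$

The saddle points of $L(u,y)=F(u)+\langle y,Bu\rangle$ on $\bar S\times\Re^m$ are characterized by

$$u\in\bar S,\qquad Bu=0,\qquad\nabla F(u)+B^Ty=\sum_{i:\,\ell_i(u)=0}\sigma_ia_i\quad\text{with }\sigma_i\ge0.\tag{6}$$

**Definition 3 (Strict complementarity)** *A saddle point is strictly complementary if all the $\sigma_i$ in (6) can be taken positive. Otherwise it is degenerate.*

## 4 Convergence Analysis

Let $\Omega$ be the solution set of (P) and $F^*$ its optimal value. We work under three hypotheses.

**(A1)** $\nabla F$ is locally Lipschitz.

**(A2)** There is a strictly complementary saddle point $\hat w=(\hat u,\hat y)$.

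**(A3)** Each point of $\Omega$ has a neighborhood in which $F(u)-F^*\ge\kappa\,\mathrm{dist}(u,\Omega)^2$ for all feasible $u$, for some $\kappa>0$.

Assumption (A2) is necessary for the conclusion we seek. By the two results quoted in Section 2, every solvable linear program satisfies (A1)–(A3).

Let $N=\{i\mid\ell_i(\hat u)=0\}$, and let $\hat\sigma_i>0$, $i\in N$, be coefficients in (6) for $\hat w$. Put

$$M=\{v\mid\langle a_i,v\rangle=0,\ i\in N\},\qquad\rho(u)=\sum_{i\in N}\ell_i(u),\qquad\rho_k=\rho(u^k),\qquad t_k=\sum_{j<k}c_j .$$

Convexity gives

$$L(u,\hat y)-F^*\ge\sum_{i\in N}\hat\sigma_i\ell_i(u),\tag{7}$$

so $\Omega\subseteq\hat u+M$. Let $P$, $Q$ and $\Pi$ be the orthogonal projectors onto $M$, $BM$ and $(BM)^\perp$. The null space of $PB^T$ is $(BM)^\perp$. Finally, set

$$h_0=h-\sum_{i\in N}\vartheta_i(\ell_i),\qquad\lambda_i^k=-\vartheta_i'(\ell_i(u^k)),$$

and note that $P\nabla h=P\nabla h_0$.

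The first estimate is a version of [11, Proposition 1] that retains the Lagrangian gap.

**Lemma 4** *For a saddle point $w^*$, let $D(w^*,w)=D_h(u^*,u)+\frac12\|y-y^*\|^2$. Then*

$$D(w^*,w^{k+1})\le D(w^*,w^k)-\tfrac12D_h(u^{k+1},u^k)-\tfrac12c_k^2\|r^k\|^2-c_k\{L(u^{k+1},y^*)-F^*\}.$$

**Proof** The three-point identity, (4) and the convexity of $F$ give

$$D_h(u^*,u^{k+1})\le D_h(u^*,u^k)-D_h(u^{k+1},u^k)-c_k\{F(u^{k+1})-F^*+\langle y^k+c_kr^k,r^{k+1}\rangle\}.$$

The increment of $\frac12\|y^k-y^*\|^2$ is $c_k\langle y^k-y^*,r^{k+1}\rangle+\frac12c_k^2\|r^{k+1}\|^2$. After addition, the terms in $c_k^2$ equal $\frac12c_k^2(\|r^{k+1}-r^k\|^2-\|r^k\|^2)$. Now apply (5). ∎

Convergence is asserted in [11] in greater generality. The argument there takes limits of differences $D_\varphi(x,x^k)-D_\varphi(x,x^{k+1})$, whose terms may be unbounded when $x^k$ approaches the boundary. Since that is the case of interest here, we give a direct proof.

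**Proposition 1** *The sequence $\{w^k\}$ converges to a saddle point $(u^\infty,y^\infty)$ whose active set is $N$. Moreover, $\sum_k\rho_k<\infty$.*

**Proof** By Lemma 4 and (7), $\{w^k\}$ is bounded, $r^k\to0$, $L(u^k,\hat y)\to F^*$ and $\sum\rho_k<\infty$. Thus all accumulation points of $\{u^k\}$ belong to $\Omega$.

If $u'$ and $u''$ are two of them, then $(u',\hat y)$ and $(u'',\hat y)$ are saddle points, so $D_h(u',u^k)-D_h(u'',u^k)$ converges. Along the two subsequences, we see that its limit is at most $-\frac12\|u'-u''\|_0^2$ and at least $\frac12\|u'-u''\|_0^2$. Hence $u^k\to u^\infty\in\Omega$. Since $D_h(\hat u,u^k)$ is bounded, $\ell_i(u^\infty)>0$ for $i\notin N$. In particular, $h_0$ is $C^2$ near $u^\infty$.

Applying $P$ to (4) shows that $PB^Ty^k$ converges, and so does $Qy^k$. Since $\Pi B$ vanishes on $\hat u+M$, we have $\|\Pi r^k\|\lesssim\rho_k$. Thus $\Pi y^k$ converges too. Put

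$$\bar a=\nabla F(u^\infty)+B^Ty^\infty .$$

Summing (4) gives $-\nabla h(u^k)/t_k\to\bar a$. Also $-\nabla h(u^k)=\sum_{i\in N}\lambda_i^ka_i+O(1)$, where $\lambda_i^k\to+\infty$. Hence $\bar a$ lies in the closed cone generated by $\{a_i\}_{i\in N}$, which proves (6). ∎

**Proposition 2** *We have $\sum_k\{\mathrm{dist}(u^k,\Omega)+\|Q(y^k-y^\infty)\|\}<\infty$, and $\nabla F$ is constant on $\Omega$.*

**Proof** Let $\tilde F(v)=F(v)-F^*-\langle\nabla F(u^\infty),v-u^\infty\rangle\ge0$. Since $P\bar a=0$, we have $\tilde F=L(\cdot,y^\infty)-F^*$ on $\hat u+M$. Thus $\tilde F$ vanishes on $\Omega$, and so does $\nabla\tilde F$. This proves the second assertion.

For $v\in\hat u+M$ near $u^\infty$, let $v'$ be its projection onto $(\hat u+M)\cap\ker B$. Then $v'$ is feasible and $\|v-v'\|\le C\|Bv\|$. By (A1) and (A3),

$$\kappa\,\mathrm{dist}(v',\Omega)^2\le\tilde F(v')\le\tilde F(v)+C\,\mathrm{dist}(v,\Omega)\|Bv\|+C\|Bv\|^2 .$$

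Consequently,

$$\mathrm{dist}(v,\Omega)^2\le C\{\tilde F(v)+\|Bv\|^2\}.\tag{8}$$

Let $v^k$ be the projection of $u^k$ onto $\hat u+M$, so that $\|u^k-v^k\|\lesssim\rho_k$. Put $\eta^k=Q(y^k-y^\infty)$ and $e_k=\rho_k+\rho_{k+1}$. For large $k$, (4) yields

$$\begin{aligned}
&P\{\nabla h_0(v^{k+1})-\nabla h_0(v^k)+c_k\nabla\tilde F(v^{k+1})+c_kB^T(\eta^k+c_kBv^k)\}=O(e_k),\\
&\eta^{k+1}=\eta^k+c_kBv^{k+1}+O(e_k).
\end{aligned}\tag{9}$$

Define

$$V_k=\min_{u^*\in\Omega}D_{h_0}(u^*,v^k)+\tfrac12\|\eta^k\|^2,\qquad R_k=\|v^{k+1}-v^k\|^2+\|Bv^k\|^2+\tilde F(v^{k+1}).$$

Then $V_k\asymp\mathrm{dist}(v^k,\Omega)^2+\|\eta^k\|^2$. Let $u^*$ attain the minimum, and pair the first line of (9) with $v^{k+1}-u^*\in M$. Since (5) also holds for $h_0$, the computation of Lemma 4 gives

$$V_{k+1}\le V_k-\kappa R_k+Ce_k\big(\sqrt{V_k}+\sqrt{R_k}+e_k\big).$$

By (8), $\mathrm{dist}(v^{k+1},\Omega)^2\lesssim R_k$. Since $PB^T$ is injective on $BM$, (9) then gives $\|\eta^{k+1}\|^2\lesssim R_k+e_k^2$. Hence $V_{k+1}\lesssim R_k+e_k^2$.

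Young's inequality now yields $(1+2\kappa')V_{k+1}\le(1+\kappa')V_k+Ce_k^2$ for some $\kappa'>0$. Thus $\sqrt{V_{k+1}}\le\omega\sqrt{V_k}+Ce_k$ with $\omega<1$, and $\sum\sqrt{V_k}<\infty$. ∎

Let $I$ be the set of indices in $N$ that have a positive coefficient in some representation (6) of $\bar a$. Averaging representations, we obtain

$$\bar a=\sum_{i\in I}\sigma_ia_i,\qquad\sigma_i>0 .$$

The limit is strictly complementary exactly when $I=N$. Apply the Goldman–Tucker theorem to the minimization of $\langle\bar a,d\rangle$ subject to $\langle a_i,d\rangle\ge0$, $i\in N$. It provides a vector $d$ with

$$\langle a_i,d\rangle=0\quad(i\in I),\qquad\langle a_i,d\rangle>0\quad(i\in N\setminus I).\tag{10}$$

Define

$$q^k=\sum_{j<k}c_j\Pi(y^j-y^\infty)=-\sum_{j\ge1}c_{j-1}t_{\min\{j,k\}}\Pi r^j,\tag{11}$$

and note that $q^k=o(k)$. Summing (4) and using Proposition 2, we get

$$\sum_{i\in N}\lambda_i^ka_i=t_k\bar a+B^Tq^k+O(1).\tag{12}$$

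**Proposition 3** *Let $U=U_\theta+U_\chi$. There is $\delta>0$ such that, for $k\ge1$:*

*(a) $\ell_i(u^k)\lesssim\xi_i(\delta k)$ for $i\in I$;*

*(b) $\|q^k\|\lesssim U(k)$, and $\lambda_i^k\lesssim U(k)$ for $i\in N\setminus I$;*

*(c) $\sum_{j\ge1}\min\{j,k\}\rho_j\lesssim U(k)$.*

*Moreover, if $i\in N\setminus I$, then $\vartheta_i$ is dominated by the kernel of the other block.*

**Proof** It suffices to consider large $k$, for which $\lambda_i^k>0$ for all $i\in N$. Pairing (12) with $d$ gives

$$\lambda_i^k\lesssim1+\|q^k\|=o(k)\qquad(i\in N\setminus I).\tag{13}$$

Pairing it with $u^0-u^\infty$ gives $\lambda_i^k\lesssim k$ for all $i\in N$.

(a) Let $I'=I\cap\mathcal I_X$ and $G'=\sum_{i\in I'}\ell_i(u^k)$. By (13), the $x$-component of (12) reads

$$\sum_{i\in I'}(\lambda_i^k-t_k\sigma_i)a_i=o(k).$$

The system $\langle a_i,v\rangle=\ell_i(u^k)$, $i\in I'$, is solved by $u^k-u^\infty$, so it has a solution with $\|v\|\lesssim G'$. Pairing with this solution gives $\sum_{i\in I'}\lambda_i^k\ell_i(u^k)\ge2\delta kG'$ for some fixed $\delta>0$.

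The terms with $\lambda_i^k\le\delta k$ contribute at most $\delta kG'$. Each remaining term is at most $Ck\,\xi_\theta(\delta k)$. Hence $G'\lesssim\xi_\theta(\delta k)$. The other block is treated in the same way.

With $G_k=\sum_{i\in I}\ell_i(u^k)$, Lemma 1(a) now gives

$$\sum_{j\ge1}\min\{j,k\}G_j\lesssim U(k).\tag{14}$$

(b) By Hoffman's bound, there is $\bar u\in\bar S$ with $\ell_i(\bar u)=0$ for $i\in I$ and $\|\bar u-u^k\|\lesssim G_k$. The vector $v=(\mathrm{Id}-P)(\bar u-u^\infty)$ satisfies $\langle a_i,v\rangle=\ell_i(\bar u)$ for $i\in N$, and $\|v\|\le C\rho(\bar u)$. Pair (12) with $v$. Since $\langle\bar a,v\rangle=0$, $q^k\perp BM$ and $\lambda_i^k\to\infty$, we obtain

$$\langle q^k,B\bar u\rangle\ge\sum_{i\in N\setminus I}(\lambda_i^k-C)\,\ell_i(\bar u)\ge0 .$$

Therefore

$$\langle q^k,r^k\rangle\ge-C\|q^k\|G_k.\tag{15}$$

Put $m_k=(\|q^{k+1}\|-\|q^k\|)/c_k$, which tends to zero. Let $e$ be the unit vector in the direction of $q^k$, or zero if $q^k=0$. Convexity of the norm gives

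$$m_k\ge\langle e,y^k-y^\infty\rangle,\qquad m_{k-1}\le\langle e,y^{k-1}-y^\infty\rangle .$$

By (15), $m_k-m_{k-1}\ge c_{k-1}\langle e,r^k\rangle\ge-CG_k$. Summing to infinity yields $m_k\le C\sum_{j>k}G_j$. A second summation and (14) give $\|q^k\|\lesssim U(k)$. The bound on $\lambda_i^k$ follows from (13).

(c) Since $\nabla F(\hat u)=\nabla F(u^\infty)$, we have

$$B^T(\hat y-y^\infty)=\sum_{i\in N}\hat\sigma_ia_i-\sum_{i\in I}\sigma_ia_i.\tag{16}$$

Thus $\hat y-y^\infty\perp BM$ and $\langle\hat y-y^\infty,r^j\rangle\ge\kappa\rho_j-CG_j$. Pair (11) with $\hat y-y^\infty$ and use (b) and (14). This proves (c).

Finally, let $i\in N\setminus I$. By (b), there is $K$ such that $\rho_j\ge\xi_i(\lambda_i^j)\ge\xi_i(KU(j))$ for large $j$. Part (c) and Lemma 1 give $\mathcal J[\xi_i(KU)]=O(U)$, and Lemma 2(b) completes the proof. ∎

For the converse we use the linear program

$$(\mathrm P_\sigma)\qquad\min\ \sigma z\quad\text{s.t.}\quad z=x,\quad x\ge0,\quad z\ge0,$$

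with $\sigma>0$ and $S_X=S_Z=(0,\infty)$. Its saddle points are $(0,0,y)$ with $0\le y\le\sigma$. They are strictly complementary exactly when $0<y<\sigma$.

Put $s_k=-\varphi'(x^k)$ and $\zeta_k=-\psi'(z^k)$, and write the inverse relations as $x^k=X(s_k)$ and $z^k=Z(\zeta_k)$. For a constant step size $c$, the iteration is

$$s_{k+1}=s_k+cy^k+c^2r^k,\qquad s_{k+1}+\zeta_{k+1}=s_k+\zeta_k+c\sigma,\qquad y^{k+1}=y^k+cr^{k+1},\tag{17}$$

where $r^k=X(s_k)-Z(\zeta_k)$. For $s\ge0$, the definitions give

$$X(s)\le\xi_\theta(s),\qquad\xi_\chi(s+\nu)\le Z(s)\le\xi_\chi(s).\tag{18}$$

**Proposition 4** *Suppose that $\chi$ dominates $\theta$, and fix a constant step size $c\in(0,\bar c)$. For every sufficiently small $\sigma>0$, some starting point for $(\mathrm P_\sigma)$ gives $y^k\to0$.*

**Proof** Let $\delta=c\sigma\le1$. Put $\omega_{jk}=j-1$ for $j<k$ and $\omega_{jk}=k$ for $j\ge k$. For a nonnegative sequence $s=(s_j)_{j\ge1}$, define

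$$(\mathcal Ts)_k=c^2\sum_{j\ge1}\omega_{jk}Z\big(\max\{\delta j-s_j,\ \delta j/2\}\big)-c^2\sum_{j\ge1}\omega_{jk}X(s_j).$$

We have $\min\{j-1,k\}\le\omega_{jk}\le\min\{j,k\}$, and the argument of $Z$ lies in $[\delta j/2,\delta j]$. By (18) and Lemma 1(a), the first term is at most $8\sigma^{-2}U_\chi(\delta k)$. It is at least

$$\sigma^{-2}\mathcal J[\xi_\chi(\cdot+2+\nu)](\delta k)\ge2\kappa_0\sigma^{-2}U_\chi(\delta k),$$

where $\kappa_0>0$ comes from Lemma 1(b) and does not depend on $\sigma$.

Let $\mathcal K$ be the set of sequences satisfying

$$\kappa_0\sigma^{-2}U_\chi(\delta k)\le s_k\le8\sigma^{-2}U_\chi(\delta k)\qquad(k\ge1).$$

For $s\in\mathcal K$ and small $\sigma$, Lemmas 1(a) and 2(a) bound the subtracted term by $(2K^2/\kappa_0)U_\chi(\delta k)$. This is at most $\kappa_0\sigma^{-2}U_\chi(\delta k)$ when $\sigma$ is small. Hence $\mathcal T$ maps $\mathcal K$ into itself.

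The set $\mathcal K$ is convex and compact in the product topology, and $\mathcal T$ is continuous on it by dominated convergence. The Schauder–Tychonoff theorem provides a fixed point $s$. Since $s_k=o(k)$, there is $k_0$ such that the maximum equals $\delta k-s_k$ for $k\ge k_0$. For these $k$, put

$$\zeta_k=\delta k-s_k,\qquad r^k=X(s_k)-Z(\zeta_k),\qquad y^k=-c\sum_{j>k}r^j .$$

Subtracting consecutive fixed point equations gives $s_{k+1}-s_k=c^2r^k-c^2\sum_{j>k}r^j$. Thus (17) holds for $k\ge k_0$, and $y^k\to0$. Take the point with index $k_0$ as the starting point. ∎

We can now characterize the pairs of kernels that always give a strictly complementary limit.

**Theorem 1** *Let $\theta$ and $\chi$ be kernels and let $\mu,\nu>0$. For the algorithm of Section 3, the following statements are equivalent.*

*(i) The kernels $\theta$ and $\chi$ are compatible.*

*(ii) For every problem satisfying (A1)–(A3), every starting point and all admissible step sizes, the limit is strictly complementary.*

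*(iii) For every solvable linear program with $n=m=1$, every starting point and every admissible constant step size, the limit is strictly complementary.*

**Proof** Propositions 1 and 3 show that (i) implies (ii), and (iii) is a special case of (ii). If $\chi$ dominates $\theta$, then (iii) fails by Proposition 4. If $\theta$ dominates $\chi$, interchange the two blocks in that proposition and replace $y$ by $-y$. ∎

**Corollary 1** *Statement (ii) holds if $\theta=\chi$, and also if both $\theta'$ and $\chi'$ belong to $L^2(0,1)$. If $\chi'\notin L^2(0,1)$, there is a kernel $\theta$ with $\theta'\in L^2(0,1)$ for which it fails.*

**Proof** In the first two cases, neither $U_\theta/U_\chi$ nor its reciprocal tends to zero; in the second case this follows from (2). Lemma 2(b) gives compatibility.

In the last case $U_\chi$ is unbounded. Define $\theta'(\tau)=-U_\chi(-\log\tau)$ for $\tau\le1$ and $\theta'(\tau)=U_\chi'(0)\log\tau$ for $\tau\ge1$. Since $|\theta'(\tau)|\le U_\chi'(0)|\log\tau|$, this defines a kernel with $\theta'\in L^2(0,1)$. It is dominated by $\chi$, because $\xi_\theta(U_\chi(s))=e^{-s}$. ∎

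We next examine the size of the exceptional set for power kernels. The localization in the following proof is the usual one for avoidance results [12], and the invariant cone is a standard device of invariant manifold theory [15]. We combine them with a volume estimate based on Proposition 3.

**Proposition 5** *Let (P) be a solvable linear program, and let both kernels be power kernels with exponents greater than $1/3$. For any prescribed admissible sequence $\{c_k\}$, the starting points with a degenerate limit form a Lebesgue null set.*

**Proof** We use $(s,y)$, with $s=\nabla h(u)$, as the state. Let $h^*$ be the conjugate of $h$ and put $H(s)=B\nabla^2h^*(s)B^T$. By (5), $0\preceq c_k^2H(s)\preceq\frac12\mathrm{Id}$. The $k$th iteration is a $C^1$ map with Jacobian determinant $\det(\mathrm{Id}-c_k^2H(s))>0$, so its preimages of null sets are null.

*Localization.* Let $w^*$ be a saddle point with active set $N$. Put $\mathcal N=\{(s,y)\mid D(w^*,w)<\epsilon\}$, where $\epsilon>0$ will be chosen small, independently of the step sequence. This set is forward invariant by Lemma 4. It is open and convex because

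$$D_h(u^*,u)=h(u^*)+h^*(s)-\langle s,u^*\rangle .$$

Along any orbit, $D(w^*,w^k)\to D_{h_0}(u^*,u^\infty)+\frac12\|y^*-y^\infty\|^2$. Hence every orbit whose limit is close enough to $w^*$ enters $\mathcal N$. By the Lindelöf property, countably many such sets catch all orbits. It is therefore enough to treat starting points in $\mathcal N$, for an arbitrary admissible step sequence.

On $\mathcal N$, the vector $v=\nabla^2h^*(s)e$ satisfies $\|v\|\le C\|e\|$ and

$$\nabla^2h_0(u)v+\sum_{i\in N}\vartheta_i''(\ell_i(u))\langle a_i,v\rangle a_i=e .$$

Pair this equation with $(\mathrm{Id}-P)v$ and use $\vartheta_i''(\ell_i(u))\ge1/\rho(u)$. We get $\|(\mathrm{Id}-P)v\|\le C\rho(u)\|e\|$, whence

$$\|\Pi H(s)\|\le C\rho(u).\tag{19}$$

Applying $P$ to the same equation shows that, as $\epsilon\to0$, $H(s)$ tends uniformly on $\mathcal N$ to

$$H_*=B\big(P\nabla^2h_0(u^*)|_M\big)^{-1}PB^T .$$

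This matrix is positive definite on $BM$ and zero on $(BM)^\perp$.

*A lower bound on volume.* Partition the state space into the parallel affine sets

$$\Sigma=\{(s^\circ-B^T\bar q,\ y^\circ+\eta)\mid\bar q,\eta\in(BM)^\perp\}.$$

An orbit starting in $\Sigma\cap\mathcal N$ satisfies

$$s^k=s^\circ-t_k\nabla F-B^T\bar q^k,\qquad\bar q^{k+1}=\bar q^k+c_kp^{k+1}.$$

Let $\Psi_k$ map its starting point to $(\Pi\bar q^k,\Pi y^k)$. Since $B^T$ is injective, $\Psi_0$ provides affine coordinates on $\Sigma$. The difference of two such orbits obeys

$$\Delta\bar q^{k+1}=\Delta\bar q^k+c_k\Delta y^k-c_k^2H_k\Delta\bar q^k,\qquad\Delta y^{k+1}=\Delta y^k-c_kH_{k+1}\Delta\bar q^{k+1},\tag{20}$$

where $H_k$ is an average of $H$ along a segment in $\mathcal N$. Derivatives with respect to the starting point obey (20) with $H_k=H(s^k)$.

If $H_k$ and $H_{k+1}$ are replaced by $H_*$, the map $(q,y)\mapsto(q^+,y^+)$ in (20) splits into two blocks. On $BM\times BM$, the form $\langle q,H_*q\rangle+\|y\|^2$ decreases by at least

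$$\tfrac12\langle q^+-q,H_*(q^+-q)\rangle+c_k^2\|H_*q\|^2 .$$

This is positive unless $q=y=0$. By compactness, the first block contracts the associated norm by a factor $1-3\kappa_1\in(0,1)$, uniformly for $c_k\in[\varepsilon,\bar c]$. The second block is the shear $(q,y)\mapsto(q+c_ky,y)$. It multiplies the norm $\kappa_1\|q\|/\bar c+\|y\|$ by at least $1-\kappa_1$.

Denote the two components of a solution of (20) by $\Delta_Q^k$ and $\Delta_\Pi^k$, with these norms. For small $\epsilon$, the inequality $\|\Delta_Q^k\|\le\|\Delta_\Pi^k\|$ implies

$$\|\Delta_Q^{k+1}\|\le(1-2\kappa_1)\|\Delta_\Pi^k\|\le\|\Delta_\Pi^{k+1}\|.$$

Since $\Delta_Q^0=0$, these inequalities hold for all $k$. Thus $\Psi_k$ is injective and has an invertible derivative.

By (19), the matrix $\Psi_{k+1}'(\Psi_k')^{-1}$ differs from a shear by $O(\rho_k+\rho_{k+1})$. These errors are uniformly small on $\mathcal N$. Their sum is uniformly bounded by (7) and Lemma 4, since $D(\hat w,\cdot)$ is bounded on $\mathcal N$. Consequently,

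$$|\det\Psi_k'|\ge\kappa>0\qquad\text{on }\Sigma\cap\mathcal N,\text{ for all }k.\tag{21}$$

*An upper bound on volume.* Both exponents exceed $1/3$, so $U(k)=O(k^b)$ for some $b\in(0,1/2)$. Fix $I\subsetneq N$ and an integer $K$. Let $\mathcal B$ be the Borel set of starting points in $\Sigma\cap\mathcal N$ whose limit has index set $I$ and whose orbit satisfies, for all $k\ge1$,

$$\begin{gathered}
\|\bar q^k-t_ky^\infty\|\le Kk^b,\qquad\|\Pi(y^k-y^\infty)\|\le Kk^{b-1},\\
\lambda_i^k\le Kk^b\ \ (i\in N\setminus I),\qquad\vartheta_i''(\ell_i(u^k))\ge k^{5/2}/K\ \ (i\in I).
\end{gathered}\tag{22}$$

By Propositions 2 and 3, these countably many sets cover the starting points in $\Sigma\cap\mathcal N$ with degenerate limits. For the last inequality, note that $(2-\beta)/(1-\beta)>5/2$ when $1/3<\beta<1$, and that the profile is exponential when $\beta=1$.

Suppose that $\mathcal B$ is nonempty. Let $M_I=\{v\mid\langle a_i,v\rangle=0,\ i\in I\}$, and decompose

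$$(BM)^\perp=Y_1\oplus Y_2,\qquad Y_1=BM_I\cap(BM)^\perp,\qquad Y_2=(BM_I)^\perp,$$

with projectors $\Pi_1$ and $\Pi_2$. By (10) and (16), $\langle\hat y-y^\infty,Bd\rangle>0$. Hence $Bd\in BM_I\setminus BM$, and $Y_1\ne\{0\}$.

All limits from $\mathcal B$ satisfy $\nabla F+B^Ty^\infty\perp M_I$, so their multipliers differ by elements of $Y_2$. For two orbits from $\mathcal B$, (22) therefore gives

$$\|(\mathrm{Id}-\Pi_2)\Delta\bar q^j\|\lesssim j^b,\qquad\|\Pi_1\Delta y^j\|\lesssim j^{b-1}.\tag{23}$$

Here and below the constants are uniform on $\mathcal B$.

We also have $\sum_{i\in I}\Delta\lambda_i^ja_i=B^T\Delta\bar q^j+O(j^b)$. Pair this with the component $v$ of $\Delta u^j$ orthogonal to $M_I$. Since $\vartheta_i''$ is monotone, (22) yields

$$j^{5/2}\|v\|^2\lesssim(\|\Delta\bar q^j\|+j^b)\|v\|.$$

As $\Pi_2\Delta r^j=\Pi_2Bv$, it follows that

$$\|\Pi_2\Delta r^j\|\lesssim j^{-5/2}(\|\Pi_2\Delta\bar q^j\|+j^b).$$

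Suppose now that $\Pi_2\Delta y^k=0$ for a given $k$. Sum the recursion for $y$ backwards from $k$, and that for $\bar q$ forwards from an index $j_0\le k$. With $E=\max_{j_0\le j\le k}\|\Pi_2\Delta\bar q^j\|$, we obtain

$$E\le Cj_0+C\sum_{j=j_0}^kj\,\|\Pi_2\Delta r^j\|\le Cj_0+C\sum_{j\ge j_0}j^{-3/2}(E+j^b).$$

Since $b<1/2$, a sufficiently large fixed $j_0$ gives a bound on $E$ independent of $k$.

On $\Psi_k(\mathcal B)$, the coordinate $\Pi_2y^k$ is bounded. For each of its values, $\Pi_2\bar q^k$ ranges over a set of bounded diameter. Together with (23), this gives

$$\mathrm{vol}\,\Psi_k(\mathcal B)\lesssim k^{(2b-1)\dim Y_1}\to0 .$$

By injectivity and (21), $\mathcal B$ is null in $\Sigma$. The exceptional set is Borel, so Fubini's theorem completes the proof. ∎

**Proposition 6** *Let $\theta=\theta_\beta$ and $\chi=\theta_\gamma$, with $\gamma\le1/3$ and $\beta\ge2\gamma$. Fix a constant step size $c\in(0,\bar c)$. For every sufficiently small $\sigma>0$, a nonempty open set of starting points for $(\mathrm P_\sigma)$ gives $y^k\to0$.*

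**Proof** Put $\alpha=1/(1-\gamma)$, $b=2-\alpha$ and $a=2-2b$. The hypotheses give

$$1/2\le b<1,\qquad0<a\le1,\qquad a(1-\beta)\le b\beta.\tag{24}$$

Let $W(x)=D_\varphi(0,x)=x^\beta/\beta+\mu x^2/2$. The function $W\circ X$ is convex, with derivative $-X$. For $x=X(s)$,

$$sx=\frac{x^\beta-x}{1-\beta}-\mu x^2,$$

where the fraction means $-x\log x$ if $\beta=1$. From (18) and (24) we obtain

$$aW(X(s))-bsX(s)\le CX(s)\quad(s\ge0),\qquad t^aW(X(t^b))\le C_0\quad(t\ge1).\tag{25}$$

The constant $C_0$ does not depend on $\sigma$. Take $\sigma$ so small that

$$\Gamma:=((1-\gamma)\sigma)^{-\alpha}\ge C_0+3 .$$

Number the iterates from a large index $k_0$. With $t=ck$, define

$$S_k=t^{-b}s_k,\qquad T_k=t^{1-b}y^k-bS_k,$$

$$\mathcal E_k=\tfrac12T_k^2+t^aW(x^k)+\Gamma S_k-\tfrac12b(1-b)S_k^2 .$$

Consider the open set of starting points with

$$0<S_{k_0}<3,\qquad\mathcal E_{k_0}<2\Gamma-1,\qquad|s_{k_0}+\zeta_{k_0}-\sigma ck_0|<1 .$$

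It is nonempty by (25): take $S_{k_0}=1$ and $T_{k_0}=0$. We show by induction that, if $k_0$ is large,

$$0\le S_k\le3,\qquad\mathcal E_k\le2\Gamma\qquad(k\ge k_0).\tag{26}$$

All constants below are independent of $k$ and $k_0$.

Assume (26) up to $k$. Then $T_k$ and $t^aW(x^k)$ are bounded, so $y^k=O(t^{b-1})$ and $x^k=O(t^{-a})$. In particular, $s_k\ge1$ when $k_0$ is large. By (17) and (18), $s_{k+1}-s_k=O(t^{b-1})$, and both $z^k$ and $z^{k+1}$ are of the form $\Gamma t^{-\alpha}(1+O(t^{b-1}))$. Hence $0\le S_{k+1}\le4$. Also $x^{k+1}=O(x^k)$, since $|(\log X)'|\le1$ on $[0,\infty)$.

Put $e_k=t^{b-2}+x^k$, so that $r^k=O(e_k)$. Expanding (17) gives

$$\begin{aligned}
S_{k+1}-S_k&=k^{-1}T_k+O(e_k),\\
T_{k+1}-T_k&=ct^{1-b}x^{k+1}+k^{-1}\{(1-2b)T_k+b(1-b)S_k-\Gamma\}+O(e_k).
\end{aligned}$$

The squares of both increments are $O(e_k)$, because $t^ax^k$ is bounded. Convexity of $W\circ X$ and concavity of $t^a$ give

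$$(t+c)^aW(x^{k+1})-t^aW(x^k)\le ak^{-1}t^aW(x^{k+1})-ct^ax^{k+1}y^k+O(e_k).$$

Moreover,

$$ct^{1-b}x^{k+1}T_k=ct^ax^{k+1}y^k-bk^{-1}t^as_{k+1}x^{k+1}+O(e_k).$$

Combining these relations, we find

$$\mathcal E_{k+1}-\mathcal E_k\le\frac{1-2b}{k}T_k^2+\frac{t^a}{k}\{aW(x^{k+1})-bs_{k+1}x^{k+1}\}+O(e_k).$$

By (24) and (25), the right side is at most $Ce_k$. Furthermore,

$$c\sum_{j=k_0+1}^kx^j=y^k-y^{k_0}+c\sum_{j=k_0+1}^kz^j=O(k_0^{b-1}).$$

Thus $\sum_{j=k_0}^ke_j=O(k_0^{b-1})$, and $\mathcal E_{k+1}\le2\Gamma$ for large $k_0$. Since $S_{k+1}\le4$ and $b(1-b)\le1/4$, this implies $\Gamma S_{k+1}\le2\Gamma+2$. Hence $S_{k+1}\le3$.

This proves (26), and with it $y^k=O(k^{b-1})\to0$. ∎

These propositions complete the classification of the power kernels.

**Theorem 2** *Let the algorithm of Section 3 use power kernels with exponents $0<\gamma\le\beta\le1$, assigned to the two blocks in either order.*

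*(a) If $\beta<2\gamma$, the limit is strictly complementary for every problem satisfying (A1)–(A3), every starting point and all admissible step sizes.*

*(b) If $\beta\ge2\gamma$ and $\gamma>1/3$, then for every solvable linear program and every prescribed admissible step sequence, the limit is strictly complementary from almost every starting point. For some linear program with constant step size, there is a starting point with a degenerate limit.*

*(c) If $\beta\ge2\gamma$ and $\gamma\le1/3$, then for some linear program with constant step size, a nonempty open set of starting points has a degenerate limit.*

**Proof** Combine Lemma 3, Theorem 1 and Propositions 5 and 6, interchanging the blocks if necessary. ∎

The factor 2 distinguishes the NPCPMM from the central path of the same kernels. For $(\mathrm P_\sigma)$, that path minimizes $\sigma z+t^{-1}\{\varphi(x)+\psi(z)\}$ subject to $z=x$. Its multiplier satisfies $y/(\sigma-y)=\varphi'(x)/\psi'(x)$. With $\theta=\theta_\beta$ and $\chi=\theta_\gamma$, this ratio tends to zero as $t\to\infty$ whenever $\gamma<\beta$. Thus, for $\gamma<\beta<2\gamma$, the central path has a degenerate limit, while every sequence generated by the NPCPMM has a strictly complementary one.

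## 5 Conclusion

We have characterized the pairs of scalar kernels for which the exact NPCPMM on polyhedral zones reaches a strictly complementary solution of every problem satisfying (A1)–(A3). Using the same kernel in both blocks is always sufficient. For power kernels, the exponents must differ by a factor less than 2. Beyond that range, the threshold $1/3$ for the smaller exponent decides whether degenerate limits of linear programs are confined to null sets of starting points.

Our results do not cover inexact subproblems, objectives with kinks inside the zones, or Bregman functions of a more general form than those of Section 3. We also leave open whether Proposition 5 extends to nonlinear objectives.
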